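# Optimal Decisions on Pools of Candidates via Coarse Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening classifier is calibrated one candidate at a time, but it is used to make a joint decision about a pool of $m$ candidates. We determine how much calibration data this requires when the utility is an arbitrary bounded function of the decision and of all $m$ labels. To lose at most a small constant, $\Theta(m^{9/8})$ labeled candidates are necessary and sufficient if the task is given in advance. If one classifier must serve all tasks simultaneously, the answer is $\Theta(m^{5/4})$. We also find the dependence on the loss, up to a logarithmic factor that matters only when the loss is polynomially small in $m$. The upper bounds are distribution-free. They rest on a structural result: every perfectly calibrated classifier can be merged into $O(m^{1/4})$ bins at a small cost in every task. When the given classifier ranks candidates correctly, our algorithms nearly match the omniscient classifier on most individual pools.

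## 1 Introduction

Selection processes in hiring, clinical trials and retrieval often begin by scoring a large pool of candidates. The scores are then used to draw up a shortlist, fill several teams or plan a sequence of interviews. The success of such a decision depends on many candidates at once. The available evidence about the scores is a limited number of individually labeled candidates.

Wang, Joachims and Gomez-Rodriguez [1] asked what a classifier can guarantee in this situation. They studied the task of finding a short list with a prescribed expected number of qualified candidates. They showed that even a perfectly calibrated classifier can fall far behind the omniscient one on a particular pool. They then gave a distribution-free algorithm whose guarantee holds on average over pools. Their analysis uses the additivity of the objective, which reduces the problem to learning one threshold.

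Many objectives are not additive. A trial needs a minimum number of eligible patients, and every team needs its own qualified members. The general approach to such tasks is to estimate the probability that each candidate is qualified. If this probability increases with the score, it can be estimated from $n$ labels with error of order $n^{-1/3}$. A pool magnifies the error by $\sqrt m$, so this argument needs about $m^{3/2}/\varepsilon^3$ labels to guarantee a loss of $\varepsilon$. We ask how many labels are really needed.

**Our Contributions.** For a loss of $\varepsilon$, we prove the following upper and lower bounds on the number of labeled candidates.

| Goal | Sample complexity |
|---|---|
| Any one task, given in advance | $\Theta(m^{9/8}/\varepsilon^{5/4})+\tilde\Theta(m/\varepsilon^2)$ |
| One classifier for all tasks simultaneously | $\Theta(m^{5/4}/\varepsilon^{3/2})+\tilde\Theta(m/\varepsilon^2)$ |

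Both bounds are polynomially smaller than $m^{3/2}$, and neither is linear in $m$. For a single candidate, it is known that serving all tasks costs essentially no more data than serving one [6, 7]. Our results show that this fails for pools.

Both algorithms merge the scores into about $m^{1/4}/\sqrt\varepsilon$ bins. The algorithm for all tasks consists of two isotonic regressions and runs in time $O(n\log n)$. The algorithm for a given task solves a zero-sum game, and we do not claim that it is efficient. Both extend to utilities that depend on demographic groups.

**Further Related Work.** Later work on screening has studied within-group fairness [2], false discovery control [3] and prediction sets for functions of a batch [4]. It does not address optimality for general utilities.

The closest results concern $m=1$. Hu and Wu [5] defined the calibration decision loss, the largest loss that miscalibration causes in any bounded task. Omniprediction at the rate $\tilde O(n^{-1/2})$ is achieved in [6, 7], and [8] studies decision guarantees relative to monotone and other post-processings. Our Proposition 3.2 extends an inequality of [5] to pools. The conflict between calibration and resolution in our lower bounds also appears in work on calibrated multiaccuracy [7, 9]. Multi-class omniprediction [10] would treat a pool as one outcome with $2^m$ values and would need fully labeled pools.

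Guo et al. [11, 12] learn decisions under product distributions. They obtain bounds nearly linear in the dimension for *strongly monotone* problems, such as single-item auctions. We borrow their idea of shifting a distribution by a small Hellinger distance until it is comparable with another one, and we apply it to Blackwell's order [13]. Our lower bounds show that nearly linear rates are impossible here.

Merging a binary-input channel into $B$ outputs loses $O(B^{-2})$ mutual information [14]. With Pinsker's inequality this bounds the loss on a pool by $O(\sqrt m/B)$, which we improve to $O(\sqrt m/B^2)$. Theorem 4.3 uses the entropy argument known as pinning or correlation rounding [15, 16]. Its square-root saving in the number of bins resembles the one in sample amplification [17].

## 2 Problem Formulation

A candidate has features $X$ and a label $Y\in\{0,1\}$, which equals $1$ if the candidate is qualified. We are given a classifier $f$ with values in $[0,1]$, and $P$ denotes the unknown law of $(f(X),Y)$. We observe the scores and labels of $n$ calibration candidates and the scores of a pool of $m$ candidates. All candidates are independent draws.

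A *task* consists of a set $\mathcal A$ of decisions and a utility
$$u:\mathcal A\times\{0,1\}^m\to[0,1].$$
For $p\in[0,1]^m$, let $u(a,p)$ be the expected utility when the labels are independent with means $p_i$. We assume that a measurable best response $a_u(p)\in\arg\max_a u(a,p)$ exists and has been fixed. We write $\Phi_u(p)=\max_a u(a,p)$.

The decision may be a shortlist $s\in\{0,1\}^m$. A utility affine in $\sum_i s_i(y_i-t)$ then gives the Lagrangian of the marginal problem of [1]. The decision may also be an assignment to teams, or an interview plan that adapts to the labels it uncovers.

A decision maker who trusts a classifier $h$ obtains
$$U_u(h)=\mathbb E\,u\big(a_u(h(X_1),\dots,h(X_m)),\,Y_1,\dots,Y_m\big).$$
Every classifier $h$ below is a function of $f(X)$, possibly randomized independently for each candidate. It is *perfectly calibrated* if $\Pr(Y=1\mid h(X))=h(X)$. Our benchmark is
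$$\mathrm{OPT}_u(P)=\sup\{U_u(h):\ h \text{ is perfectly calibrated and a non-decreasing function of } f\}.$$
The *loss* of a policy is $\mathrm{OPT}_u(P)$ minus its expected utility.

This benchmark is defined for every $P$. As in [1], call $f$ *monotone* if $\Pr(Y=1\mid f(X))$ is non-decreasing in $f(X)$. In that case $\mathrm{OPT}_u(P)$ is the best utility of any policy that knows $P$ and sees the scores. If the omniscient classifier $f^\star(x)=\Pr(Y=1\mid X=x)$ is a non-decreasing function of $f$, then $\mathrm{OPT}_u(P)=U_u(f^\star)$.

We study two sample complexities.

(i) $n_{\rm one}(m,\varepsilon)$ is the least $n$ such that every task has an algorithm with expected loss at most $\varepsilon$ for every $P$. The algorithm may use the calibration data and the pool's scores in any way.

(ii) $n_{\rm all}(m,\varepsilon)$ is the least $n$ such that some algorithm turns the calibration data into a classifier $\hat h$ with
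$$\mathbb E\sup_u\big[\mathrm{OPT}_u(P)-U_u(\hat h)\big]\le\varepsilon\qquad\text{for every }P.$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Proofs are in Appendix A.

## 3 Impossibility of Screening with a Linear Amount of Calibration Data

Two bins suffice for the threshold policies of [1]. For general tasks, the number of bins must grow with the pool.

**Proposition 3.1.** *For all $m$ and $B$, there are a distribution for which $f$ is monotone and a task in which every classifier with at most $B$ values has loss at least $c\min\{1,\sqrt m/B^2\}-1/\sqrt m$.*

A classifier with many bins is harder to calibrate, and a pool magnifies its calibration error. Let $\mathrm{ECE}(h)=\mathbb E|\Pr(Y=1\mid h(X))-h(X)|$.

**Proposition 3.2.** *If $f$ is monotone, then every classifier $h$ has loss at least $c\min\{1,\ m\,\mathrm{ECE}(h)^2\}$ in some task.*

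With $B$ bins, one expects $\mathrm{ECE}^2\approx B/n$, and hence a loss of $mB/n$. The task in Proposition 3.2 depends on the signs of the calibration errors. A task fixed in advance cannot use those signs, but it can run a chi-square test over the bins, which causes a loss of $m\sqrt B/n$. Balancing each of these losses against $\sqrt m/B^2$ suggests the exponents $5/4$ and $9/8$. The next theorem shows that no algorithm does better, whether or not it uses bins.

**Theorem 3.3.** *For all $m\ge1$ and $0<\varepsilon\le c$,*
$$n_{\rm one}(m,\varepsilon)\ge c\Big(\frac{m^{9/8}}{\varepsilon^{5/4}}+\frac m{\varepsilon^2}\Big),\qquad n_{\rm all}(m,\varepsilon)\ge c\Big(\frac{m^{5/4}}{\varepsilon^{3/2}}+\frac m{\varepsilon^2}\Big).$$
*These bounds hold even if $f(X)$ is known to be uniform and $f^\star$ is known to be a non-decreasing function of $f$.*

The task behind the exponent $9/8$ is a form of calibrated subset selection. The decision maker sorts the pool into tiers and forecasts each candidate's chance of being qualified. The utility rewards accurate forecasts, and tiers that contain about as many qualified candidates as promised.

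## 4 Screening Algorithms with Optimal Sample Complexity

We first show how to coarsen a perfectly calibrated classifier. We then apply this construction to calibration data.

**Coarsening a Perfectly Calibrated Classifier.** Let $h$ be perfectly calibrated, and put
$$\rho_y=\Pr(Y=y),\qquad e_0(t)=\Pr(h(X)>t,\,Y=0),\qquad e_1(t)=\Pr(h(X)\le t,\,Y=1).$$
Consider the six monotone functions
$$t,\quad 1-t,\quad e_0(t),\quad \rho_0-e_0(t),\quad e_1(t),\quad \rho_1-e_1(t).\tag{1}$$
Given $B\ge8$, let $K=\lfloor (B-2)/6\rfloor$. Cut $[0,1]$ into the intervals on which $\lfloor K v(t)^{1/8}\rfloor$ is constant for all six functions $v$. There are at most $6K+1$ of them. Choose one threshold from each interval.

These thresholds split the values of $h$ into at most $B$ bins, where a value equal to a threshold goes below it. Let $\mathrm{Coarsen}(h,B)$ predict the mean label of each bin. For $B<8$, use a single bin.

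**Theorem 4.1.** *For every perfectly calibrated $h$, every $m$ and every task $u$,*
$$U_u(\mathrm{Coarsen}(h,B))\ge U_u(h)-C\sqrt m/B^2.$$

By Proposition 3.1, this is tight up to constants for $m^{1/4}\le B\le c\sqrt m$. Coarsening can move predictions by about $1/B$, which the labels of a pool reveal whenever $B\ll\sqrt m$. The proof therefore does not compare the two predictions directly. It shows that a Hellinger perturbation of size $O(1/B^2)$ restores essentially all the information that coarsening removed.

**One Classifier for All Tasks.** Algorithm 1 chooses bins on one half of the data and estimates their values on the other half.

> **Algorithm 1: Coarse Calibration**
>
> **Input:** $f$, $B$ and $n\ge4$ labeled candidates.
>
> 1. Form two disjoint samples of size $N=\lfloor n/2\rfloor$.
> 2. On the first sample, compute the isotonic regression $h$ of the labels on $f$.
> 3. Compute $\mathrm{Coarsen}(h,B)$ under the empirical law of that sample. Extend its bins to a partition of the score range $[0,1]$ into at most $B$ intervals.
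> 4. On the second sample, compute the isotonic regression $\hat h$ of the labels on the bin index. Give each empty bin the value of a nearest non-empty bin.
>
> **Output:** $\hat h$.

For $B\le n$, the running time is $O(n\log n)$.

**Theorem 4.2.** *For every $P$, Algorithm 1 satisfies*
$$\mathbb E\sup_u\big[\mathrm{OPT}_u(P)-U_u(\hat h)\big]\le C\Big(\frac{\sqrt m}{B^2}+\frac{mB}n+\sqrt{\frac mn}\,\log(2n)\Big).$$

A total variation bound would give $\sqrt{mB/n}$ for the middle term. We obtain its square because the first-order effect of a candidate on the utility of a best response is monotone in that candidate's score. This holds for every task.

**A Policy for a Given Task.** If the task is known, keep steps 1–3 and replace step 4 as follows. Consider all randomized rules that map the bins and labels of the second sample, together with the bins of the pool, to a decision. Use the rule with the smallest worst-case loss over all laws of a bin and a label. If $\mathcal A$ is infinite, first replace it by a finite subset that approximates every vector $u(a,\cdot)$ within $1/n$ in each coordinate.

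**Theorem 4.3.** *For every task and every $P$, this algorithm has expected loss at most*
$$C\Big(\frac{\sqrt m}{B^2}+\frac{m\sqrt B}n+\sqrt{\frac mn}\,\log(2n)\Big).$$

Taking $B$ to be a large constant multiple of $m^{1/4}/\sqrt\varepsilon$ in Theorems 4.2 and 4.3 gives the upper bounds that match Theorem 3.3.

**Corollary 4.4.** *For all $m\ge1$ and $0<\varepsilon\le c$, with $L=\log(2m/\varepsilon)$,*
$$n_{\rm one}(m,\varepsilon)\le C\Big(\frac{m^{9/8}}{\varepsilon^{5/4}}+\frac{mL^2}{\varepsilon^2}\Big),\qquad n_{\rm all}(m,\varepsilon)\le C\Big(\frac{m^{5/4}}{\varepsilon^{3/2}}+\frac{mL^2}{\varepsilon^2}\Big).$$
*In particular, if $m^{-1/7}\le\varepsilon\le c$, then $n_{\rm one}=\Theta(m^{9/8}/\varepsilon^{5/4})$ and $n_{\rm all}=\Theta(m^{5/4}/\varepsilon^{3/2})$.*

These results also give guarantees for individual pools. Suppose that $f^\star$ is a non-decreasing function of $f$. Let $q=(f^\star(X_i))_{i\le m}$, and let $\hat a$ be the decision taken. The gap $\Phi_u(q)-u(\hat a,q)$ is non-negative on every pool and has mean at most $\varepsilon$. By Markov's inequality, with probability at least $1-\alpha$, the decision is within $\varepsilon/\alpha$ of the omniscient decision for the pool at hand. This is consistent with the impossibility result of [1], which concerns the worst pool.

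## 5 Accounting for Diversity in Screening

Suppose that each candidate has an observed group $z\in[G]$. When groups overlap, let $z$ be the pattern of memberships. The utility may now depend on the groups of all $m$ candidates, so it can express quotas of qualified candidates in each group. The benchmark ranges over classifiers that are perfectly calibrated and non-decreasing in $f$ within each group. Run the isotonic regressions and the coarsening separately in each group, with $B$ bins per group.

**Theorem 5.1.** *In this setting, Theorems 4.2 and 4.3 hold with the respective bounds*
$$C\Big(\frac{\sqrt m}{B^2}+\frac{mGB}n+\sqrt{\frac{mG}n}\log(2n)\Big)\quad\text{and}\quad C\Big(\frac{\sqrt m}{B^2}+\frac{m\sqrt{GB}}n+\sqrt{\frac{mG}n}\log(2n)\Big).$$

The theorem needs no lower bound on the size of any group.

## 6 Conclusions

We have determined how much calibration data is needed to make near-optimal decisions about a pool. For a small constant loss, the answer is $\Theta(m^{9/8})$ for the hardest single task and $\Theta(m^{5/4})$ for all tasks at once. Both rates are attained with about $m^{1/4}$ bins.

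Three questions remain. We do not know whether the exponent $9/8$ can be attained efficiently with access to a best-response oracle. Our bounds leave a squared logarithm in the term $m/\varepsilon^2$. Finally, our hard tasks involve many tiers or forecasts, and it would be useful to characterize the tasks for which a linear amount of data suffices.

## A Proofs

### A.1 The Hard Instances

Fix an integer $B\ge1$ and $0<\Delta\le1/(8B)$. Let $X$ be uniform on $[0,1]$, let $f(x)=x$, and call $J=\lceil BX\rceil$ the *cell* of $X$. Draw $\theta$ uniformly from $\{\pm1\}^B$ and set
$$f^\star(X)=\mu_J+\theta_J\Delta,\qquad \mu_j=\tfrac14+\tfrac{2j-1}{4B}.$$
Then $f^\star$ is non-decreasing, with values in $[1/4,3/4]$. With $q_i=f^\star(X_i)$, the loss of a policy is the mean of the non-negative gap $\Phi_u(q)-u(a,q)$. It suffices to bound losses from below on average over $\theta$.

The first lemma is a variant of Assouad's argument. Let $\mathcal F$ be generated by the calibration data, the pool's features and the algorithm's randomness.

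**Lemma A.1.** *Suppose that $n\Delta^2\le B/50$. Let $b_j\in\mathbb R$ and $w_{jl}\ge0$ be $\mathcal F$-measurable, with $\sum_{j,l}w_{jl}=1$. Suppose that each $w_l=\sum_jw_{jl}$ is independent of the calibration data. Put*
$$D_j=b_j+\Delta\sum_lw_{jl}\theta_l,\qquad \nu=1-\sum_jw_{jj},\qquad \Gamma=\sum_j\min\{|D_j|/\Delta,\ w_{jj}\}.$$
*Then $\nu+\Gamma\le1$ and $\mathbb E(\nu+\Gamma)\ge1/4$.*

*Proof.* The first claim is immediate. The likelihood factors over cells, so the $\theta_j$ are independent given $\mathcal F$. Let $p_j$ be the smaller of the two posterior probabilities of $\theta_j$.

Flipping $\theta_j$ changes the law of the data by KL divergence at most $(n/B)(2\Delta)^2/(3/16)\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$, so $\mathbb Ep_j\ge1/4$.

For fixed values of the other signs, the two possible values of $D_j$ differ by $2\Delta w_{jj}$. At least one of them has absolute value at least $\Delta w_{jj}$. Hence
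$$\mathbb E[\Gamma\mid\mathcal F]\ge\sum_jw_{jj}p_j\ge\sum_jw_jp_j-\nu .$$
Take expectations, using the independence of $w_j$ and $p_j$. ∎

Let $\sigma(x)=1/(1+e^x)$.

**Lemma A.2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. If $\delta,\gamma\ge0$, $\mathbb E|T|\le16$ and $\mathbb EW^2\le\gamma\delta$, then*
$$\mathbb E\sigma(T+\delta+W)\le\mathbb E\sigma(T)-c_0\min\{1,\delta\}+\gamma .$$

*Proof.* We may assume $\delta>0$. Then $\delta+W\ge\delta/2-W^2/(2\delta)$. Since $\sigma$ is decreasing and $\frac14$-Lipschitz, the left side is at most $\mathbb E\sigma(T+\delta/2)+\gamma$. With probability at least $1/2$ we have $|T|\le32$, and then $\sigma(T)-\sigma(T+\delta/2)\ge c\min\{1,\delta\}$. ∎

**The forecasting task.** Assume that $m\Delta^2\le B$ and $r:=\sqrt m/B^2\le1$. A decision is a vector $a\in\{\mu_j\pm\Delta:j\in[B]\}^m$. Candidate $i$ is in *tier* $j$ if $a_i=\mu_j\pm\Delta$. Let $v=\mathbb E(Y-f^\star(X))^2$, averaged over $\theta$ as well, and define
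$$T_1(a,y)=\frac{\sum_i(y_i-a_i)^2-mv}{\sqrt m},\qquad u_1=\sigma(T_1).$$

Given $\theta$, the terms $(Y_i-q_i)^2$ are independent, lie in $[0,1]$ and have mean $v+(\Delta/B)\sum_j\theta_j(1-2\mu_j)$. Thus $\mathbb ET_1(q,Y)^2\le1+m\Delta^2/B\le2$. By Markov's inequality, the event
$$\Omega_0=\big\{\mathbb E[\,|T_1(q,Y)|\mid\theta,X_1,\dots,X_m]\le16\big\}$$
has probability at least $7/8$.

Now fix $\theta$, the pool's features and $a$. Put $\xi_i=Y_i-q_i$, $d_i=q_i-a_i$ and $\delta_1=\|d\|^2/\sqrt m$. Then
$$T_1(a,Y)=T_1(q,Y)+\delta_1+\frac2{\sqrt m}\sum_i\xi_id_i,$$
and the last term has second moment at most $\delta_1/\sqrt m$.

Let $\nu(a)$ be the fraction of the pool whose tier differs from its cell. Each such candidate has $|d_i|\ge1/(4B)$. With Lemma A.2, this gives on $\Omega_0$
$$u_1(q,q)-u_1(a,q)\ge c_0\min\{1,\delta_1\}-\frac1{\sqrt m},\qquad \min\{1,\delta_1\}\ge\frac{r\,\nu(a)}{16}.\tag{2}$$
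The gap is non-negative outside $\Omega_0$. So the loss of any policy in task $u_1$ is at least
$$\frac{c_0r}{16}\big(\mathbb E\nu(a)-\Pr(\Omega_0^c)\big)-\frac1{\sqrt m}.\tag{3}$$
The same bound holds conditionally on $\theta$.

### A.2 Proof of Proposition 3.1

Write $B'$ for the permitted number of values. Use the forecasting task with $B=\max\{2B',\lceil m^{1/4}\rceil\}$ and $\Delta=\min\{1/(8B),1/\sqrt m\}$. Fix a $\theta$ with $\Pr(\Omega_0^c\mid\theta)\le1/8$.

The other candidates are independent of candidate $i$. Its tier is therefore a randomized guess of a uniform cell from a signal with at most $B/2$ values. Such a guess is wrong with probability at least $1/2$. Apply (3), noting that $r\ge c\min\{1,\sqrt m/B'^2\}$. ∎

### A.3 Proof of Proposition 3.2

Assume that $\mathrm{ECE}(h)>0$, and let $\bar q(p)=\Pr(Y=1\mid h(X)=p)$. Let $s(p)=1$ if $\bar q(p)\ge p$, and $s(p)=-1$ otherwise. Put $\omega=\min\{1/\sqrt m,\ 1/(m\,\mathrm{ECE}(h))\}$. A decision is a pair $(a,\tau)\in[0,1]^m\times\mathbb R$, with utility
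$$\frac12\Big(1-\frac1m\sum_i(a_i-y_i)^2\Big)+\frac14\Big(1+\cos\Big(\omega\sum_is(a_i)y_i-\tau\Big)\Big).$$

Let $\chi(p)=1-p+pe^{\mathrm i\omega}$ and $\vartheta(p)=\arg\chi(p)\in[0,\omega]$. We have $1-\omega^2/4\le|\chi(p)|^2\le1$. It follows that
$$\prod_{i\le m}|\chi(p_i)|\ge\frac34,\qquad \vartheta'(p)=\frac{\sin\omega}{|\chi(p)|^2}\in\Big[\frac\omega2,\frac{4\omega}3\Big].$$
Up to terms that do not depend on the decision, the expected utility at $p\in[0,1]^m$ is
$$-\frac{\|a-p\|^2}{2m}+\frac14\prod_i|\chi(p_i)|\cdot\cos\Big(\sum_is(a_i)\vartheta(p_i)-\tau\Big).$$
The product does not depend on $a$. So the best response to the scores $h_i=h(X_i)$ is $a_i=h_i$ and $\tau=\sum_is(h_i)\vartheta(h_i)$, modulo $2\pi$.

Given these scores, the true means of the labels are $\bar q(h_i)$. Keeping $a$ and correcting $\tau$ therefore gains at least $\frac3{16}(1-\cos\Theta)$, where
$$\Theta=\sum_i|\vartheta(\bar q(h_i))-\vartheta(h_i)|.$$
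Since $f$ is monotone, the corrected policy has utility at most $\mathrm{OPT}_u(P)$.

Let $x=\min\{1,\sqrt m\,\mathrm{ECE}(h)\}$. Then $x/2\le\mathbb E\Theta\le4x/3$. The summands of $\Theta$ are independent and lie in $[0,1]$, so $\mathbb E\Theta^2\le\mathbb E\Theta+(\mathbb E\Theta)^2\le\frac73\mathbb E\Theta$. Hence
$$\mathbb E[\Theta;\,\Theta>\pi]\le\mathbb E\Theta^2/\pi\le\tfrac34\,\mathbb E\Theta .$$
Finally, $1-\cos t\ge t^2/5$ on $[0,\pi]$. By Jensen's inequality, $\mathbb E(1-\cos\Theta)\ge\frac15(\mathbb E\Theta/4)^2\ge cx^2$. ∎

### A.4 Proof of Theorem 3.3

**The term $m/\varepsilon^2$.** Take $B=1$ and $\Delta=C_1\varepsilon/\sqrt m$, where $C_1$ is large and $C_1\varepsilon\le1/8$. The decision is $a\in\{\pm1\}$, with utility $\frac12+\frac a2\,\mathrm{sign}(\sum_iy_i-m/2)$.

Let $F(p)=\Pr(\mathrm{Bin}(m,p)>m/2)$. The decision $a=-\theta_1$ loses $F(\frac12+\Delta)-F(\frac12-\Delta)$. For $|p-\frac12|\le1/(8\sqrt m)$, Stirling's formula gives
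$$F'(p)=m\Pr\big(\mathrm{Bin}(m-1,p)=\lfloor m/2\rfloor\big)\ge c\sqrt m .$$
If $n\Delta^2\le1/50$, the proof of Lemma A.1 shows that $a=-\theta_1$ with probability at least $1/4$. The loss is then at least $cC_1\varepsilon>\varepsilon$. Thus $n_{\rm all}\ge n_{\rm one}\ge cm/\varepsilon^2$.

For the other two terms, take
$$B=\big\lfloor(\sqrt m/(C_2\varepsilon))^{1/2}\big\rfloor$$
with $C_2$ large. For small enough $\varepsilon$, we have $C_2\varepsilon\le r\le4C_2\varepsilon\le1$.

**The term $m^{5/4}/\varepsilon^{3/2}$.** If $\varepsilon<1/\sqrt m$, this term is at most $m/\varepsilon^2$. So assume that $\varepsilon\ge1/\sqrt m$. Let $\Delta^2=r/(64m)$ and $n\le\sqrt m\,B^3$. All the conditions in Section A.1 then hold.

Given the learned classifier $\hat h$, let $\hat J$ be the most probable cell of a fresh candidate given $\hat h(X)$. The law of $X$ is known, so this rule depends only on $\hat h$. With probabilities taken over the fresh candidate, set
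$$w_{jl}=\Pr(\hat J=j,\ J=l),\qquad D_j=\mathbb E\big[(f^\star(X)-\hat h(X))\,\mathbf 1\{\hat J=j\}\big].$$
These have the form required by Lemma A.1. So at least one of the following cases holds.

- $\mathbb E\nu\ge3/16$. No tier computed from the scores $\hat h(X_i)$ guesses the cell better than $\hat J$ does. By (3), the expected loss in task $u_1$ is at least $cr-1/\sqrt m$.
- $\mathbb E\Gamma\ge1/16$. We have $\mathrm{ECE}(\hat h)\ge\sum_j|D_j|\ge\Delta\Gamma$. By Proposition 3.2, the expected supremum of the loss is at least $cm\Delta^2\,\mathbb E\Gamma^2\ge cr$.

For large $C_2$, both bounds exceed $\varepsilon$. Hence $n_{\rm all}>\sqrt m\,B^3\ge cm^{5/4}/\varepsilon^{3/2}$.

**The term $m^{9/8}/\varepsilon^{5/4}$.** This term equals $(m/\varepsilon^2)(\varepsilon m^{1/6})^{3/4}$. We may therefore assume that $\varepsilon\ge C_3m^{-1/6}$, where $C_3$ is large and is chosen after $C_2$. Then $B\le m$. Let $\Delta^2=r\sqrt B/(64m)$ and $n\le\sqrt m\,B^{5/2}$. Again all the conditions in Section A.1 hold.

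Keep the decisions of the forecasting task. Let $I_j$ be the set of candidates in tier $j$, and let $L_j=\max\{|I_j|,m/B\}$. Define
$$T_2(a,y)=\frac1{\sqrt B}\sum_j\frac1{L_j}\sum_{i\ne i'\in I_j}(y_i-a_i)(y_{i'}-a_{i'}),$$
where the inner sum is over ordered pairs. This is a Hosmer–Lemeshow type statistic without its diagonal. Our task is
$$u=\tfrac12u_1+\tfrac{c_0}4u_2,\qquad u_2=\sigma(T_2).$$
It does not depend on $\theta$.

Fix $\theta$, the pool's features and $a$, and put $s_j=\sum_{i\in I_j}d_i$. Substituting $Y_i-a_i=\xi_i+d_i$ gives $T_2=T+\delta_2+W-R$, where
$$T=\frac1{\sqrt B}\sum_j\frac1{L_j}\sum_{i\ne i'\in I_j}\xi_i\xi_{i'},\qquad \delta_2=\frac1{\sqrt B}\sum_j\frac{s_j^2}{L_j},$$
$$W=\frac2{\sqrt B}\sum_j\frac{s_j}{L_j}\sum_{i\in I_j}\xi_i,\qquad R=\frac1{\sqrt B}\sum_j\frac1{L_j}\sum_{i\in I_j}(2\xi_id_i+d_i^2).$$

We bound $T$, $W$ and $R$ in turn.

The variable $\sqrt B\,T$ is a sum of $B$ independent centered terms, each of variance at most $1$. The $j$th term has absolute value at most $1+(\sum_{i\in I_j}\xi_i)^2/L_j$, so Hoeffding's inequality bounds its third absolute moment by $C$. Replace the terms one at a time by centered Gaussians with the same variances. Since $\sigma'''$ is bounded, Taylor's theorem shows that $\mathbb E\sigma(T)$ changes by at most $C/\sqrt B$ in total. As $\sigma(x)+\sigma(-x)=1$, we obtain
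$$|\mathbb E\sigma(T)-\tfrac12|\le C/\sqrt B,\qquad \mathbb E|T|\le1 .$$

Next, $|I_j|\le L_j$ gives $\mathbb EW^2\le\delta_2/\sqrt B$. Finally, $L_j\ge m/B$ and $B\le m$ give
$$\mathbb E|R|\le\frac{\sqrt B}m\big(\|d\|+\|d\|^2\big)\le\frac1{\sqrt B}+2\delta_1 .$$
Removing $R$ therefore changes $\mathbb E\sigma(T_2)$ by at most $1/\sqrt B+\min\{1,\delta_1\}$.

Lemma A.2 now yields
$$u_2(a,q)\le\tfrac12-c_0\min\{1,\delta_2\}+\min\{1,\delta_1\}+C/\sqrt B .$$
For $a=q$ we have $T_2=T$, so $u_2(q,q)\ge\frac12-C/\sqrt B$. Together with (2), this shows that on $\Omega_0$
$$u(q,q)-u(a,q)\ge c\big(\min\{1,\delta_1\}+\min\{1,\delta_2\}\big)-C/\sqrt B.\tag{4}$$

Now let $a$ be the decision of any algorithm. Apply Lemma A.1 with $w_{jl}$ the fraction of the pool in tier $j$ and cell $l$, and with $D_j=s_j/m$. Then $\nu=\nu(a)$. Since $\sum_jL_j\le2m$, the Cauchy–Schwarz inequality gives
$$\delta_2\ge\frac{(\sum_j|s_j|)^2}{2m\sqrt B}\ge\frac{m\Delta^2\Gamma^2}{2\sqrt B}=\frac{r\,\Gamma^2}{128}.$$
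With (2), the right side of (4) is thus at least $cr(\nu+\Gamma)^2-C/\sqrt B$. Also, $\mathbb E[(\nu+\Gamma)\mathbf 1_{\Omega_0}]\ge\frac14-\frac18$. The gap is non-negative outside $\Omega_0$, so Jensen's inequality shows that the expected loss is at least $cr-C/\sqrt B$.

Choose $C_2$ so that $cr\ge3\varepsilon$. We have $1/\sqrt B\le\sqrt2\,C_2^{1/4}\varepsilon\,(\varepsilon m^{1/6})^{-3/4}$, so a large $C_3$ makes $C/\sqrt B\le\varepsilon$. Hence $n_{\rm one}>\sqrt m\,B^{5/2}\ge cm^{9/8}/\varepsilon^{5/4}$. ∎

### A.5 Comparing Experiments

From now on we omit $u$ from the notation. None of the error terms below depends on it.

An *experiment* $\mathsf E$ is the joint law of a signal $W$ and a label $Y$. Write $q=\Pr(Y=1\mid W)$ and $\rho_y=\Pr(Y=y)$. The best utility attainable from $m$ independent signals is $V(\mathsf E)=\mathbb E\Phi(q_1,\dots,q_m)$.

Let $H^2(\mathsf E,\mathsf E')=\int(\sqrt{d\mathsf E}-\sqrt{d\mathsf E'})^2$. The total variation distance between the $m$-fold products is at most $\sqrt m\,H$. Hence
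$$|V(\mathsf E)-V(\mathsf E')|\le\sqrt m\,H(\mathsf E,\mathsf E').\tag{5}$$

A *test* is a function $\varphi(W)\in[0,1]$. Its errors are $e_0=\mathbb E[\varphi\,(1-Y)]$ and $e_1=\mathbb E[(1-\varphi)Y]$. For $t\in[0,1]$,
$$te_0+(1-t)e_1=(1-t)\rho_1-\mathbb E[\varphi\,(q-t)].\tag{6}$$
The test $\mathbf 1\{q>t\}$ minimizes this quantity. The minimum is $R_t(\mathsf E)=(1-t)\rho_1-\mathbb E(q-t)_+$.

**Lemma A.3.** *Let $\mathsf E,\mathsf E'$ have label probabilities $\rho_y,\rho'_y$. Let $S_y:[0,\rho'_y]\to[0,\rho_y]$ be non-decreasing and absolutely continuous, with $S_y(0)=0$. Let $\gamma\ge0$, and suppose that for every $t\in[0,1]$ some test for $\mathsf E'$ has errors satisfying*
$$tS_0(e_0)+(1-t)S_1(e_1)\le R_t(\mathsf E)+\gamma .$$
*Then $V(\mathsf E)\le V(\mathsf E')+\sqrt{m\kappa}+2m\gamma$, where*
$$\kappa=\sum_{y=0}^1\Big[\int_0^{\rho'_y}\Big(\sqrt{S_y'(e)}-1\Big)^2de+\rho_y-S_y(\rho'_y)\Big].$$

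*Proof.* Replace the signal of $\mathsf E'$ by the quantile rank $W$ of its posterior, breaking ties with independent uniform noise. This changes neither $V(\mathsf E')$ nor the attainable errors. Now $W$ is uniform on $[0,1]$ and the posterior is non-decreasing in $W$. Every test is therefore matched or improved in both errors by the test $\mathbf 1\{W>w\}$ with the same acceptance probability. Let $a_0(w)$ and $a_1(w)$ be the errors of this threshold test. They are continuous and monotone in $w$. So $a_y$ maps the restriction of $\mathsf E'$ to $\{Y=y\}$ to Lebesgue measure on $[0,\rho'_y]$.

Define an experiment $\tilde{\mathsf E}$ with density $S'_y(a_y(w))$ with respect to $\mathsf E'$. Place the remaining mass $\rho_y-S_y(\rho'_y)$ at the signal $2$ if $y=1$, and at the signal $-1$ if $y=0$. Then $\tilde{\mathsf E}$ has label probabilities $\rho_y$, and $H^2(\tilde{\mathsf E},\mathsf E')=\kappa$. Under $\tilde{\mathsf E}$, the test $\mathbf 1\{W>w\}$ has errors $S_y(a_y(w))$. Hence $R_t(\tilde{\mathsf E})\le R_t(\mathsf E)+\gamma$. The posteriors of $\mathsf E$ and $\tilde{\mathsf E}$ thus satisfy
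$$\mathbb Eq=\mathbb E\tilde q,\qquad \mathbb E(q-t)_+\le\mathbb E(\tilde q-t)_++\gamma\quad\text{for all }t .$$

In each coordinate, $\Phi$ is a maximum of affine functions with slopes in $[-1,1]$. In that coordinate it is therefore an affine function plus an integral of the functions $(\,\cdot-t)_+$ against a positive measure of mass at most $2$. Replacing $q_i$ by $\tilde q_i$ one coordinate at a time gives $V(\mathsf E)\le V(\tilde{\mathsf E})+2m\gamma$. Now apply (5). ∎

For two laws of a real score and a label, define
$$d(P,Q)=\sup_{I,\,y}\Big|\sqrt{P(I\times\{y\})}-\sqrt{Q(I\times\{y\})}\Big|,$$
where $I$ ranges over open and closed half-lines in both directions. We have $d\le H$. Neither distance increases when scores are merged into intervals. Also, $d^2$ is jointly convex, because $(\sqrt a-\sqrt b)^2$ is.

We use the usual description of isotonic regression under a finitely supported law $Q$. Plot the points $(Q(I\times\{0,1\}),\,Q(I\times\{1\}))$ for all upper half-lines $I$. The linear pieces of their least concave majorant split the support into consecutive blocks, whose mean labels increase strictly with the score. Let $Q^{\rm iso}$ be the law of the block and the label. Every plotted point lies on or below the majorant. So every upper half-line test for $Q$ is matched or improved in both errors by a test for $Q^{\rm iso}$. By definition, $V(Q^{\rm iso})\le\mathrm{OPT}(Q)\le V(Q)$.

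Put $\psi(\eta)=\eta\sqrt{8m\log(e/\eta)}$ for $\eta\in(0,1]$, and $\psi(0)=0$.

**Lemma A.4.** *If $Q$ is finitely supported, then every $P$ satisfies $\mathrm{OPT}(P)\le V(Q^{\rm iso})+\psi(d(P,Q))$.*

*Proof.* Let $\eta=d(P,Q)$. Let $h$ be any classifier in the definition of $\mathrm{OPT}(P)$, and let $\mathsf E$ be the law of $(h(X),Y)$. Apply Lemma A.3 with $\mathsf E'=Q^{\rm iso}$ and
$$S_y(e)=\max\Big\{(\sqrt e-\eta)_+^2,\ \ \rho_y-\big(\sqrt{\rho'_y-e}+\eta\big)^2\Big\}.$$
Since $|\sqrt{\rho_y}-\sqrt{\rho'_y}|\le\eta$, we have $S_y(0)=0$ and $\rho_y-\eta^2\le S_y(\rho'_y)\le\rho_y$.

The optimal test $\mathbf 1\{h>t\}$ accepts an upper half-line of scores. Let its errors be $e_y$ under $P$ and $e'_y$ under $Q$. The definition of $d$, applied to this half-line and its complement, gives $S_y(e'_y)\le e_y$. Some test for $Q^{\rm iso}$ has errors at most $e'_y$. So the hypothesis of Lemma A.3 holds with $\gamma=0$.

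Almost everywhere, $S'_y(e)$ equals either $(1-\eta/\sqrt e)_+$ or $1+\eta/\sqrt{\rho'_y-e}$. Each label therefore contributes to $\kappa$ at most
$$\int_0^1\min\Big\{1,\frac{\eta^2}x\Big\}dx+\int_0^1\min\Big\{\frac\eta{\sqrt x},\frac{\eta^2}x\Big\}dx+\eta^2=4\eta^2\big(1+\log(1/\eta)\big).\qquad∎$$

**Sampling error.** Let $\hat P$ be the empirical law of $N$ samples from $P$. We use the relative deviation inequality of Vapnik and Chervonenkis [18, Theorem 5.1]. For a class of sets with growth function $\mathcal S$, with probability at least $1-\alpha$, every set $A$ in the class satisfies
$$P(A)-\hat P(A)\le2\sqrt{P(A)\,\big(\log\mathcal S(2N)+\log(4/\alpha)\big)/N}.$$
The same statement holds with $P$ and $\hat P$ exchanged.

Our sets have $\mathcal S(2N)\le CN$, and $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max\{a,b\}}$. Integrating over $\alpha$ gives the first bound below. The second follows from Jensen's inequality, since $\psi(\eta)^2$ is a concave increasing function of $\eta^2$:
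$$\mathbb E\,d(P,\hat P)^2\le\frac{C\log(2N)}N,\qquad \mathbb E\,\psi(d(P,\hat P))\le C\sqrt{\frac mN}\log(2N).\tag{7}$$

### A.6 Proof of Theorem 4.1

Utilities lie in $[0,1]$, so we may assume that $B$ exceeds any fixed constant. Write $q=h(X)$ and $\delta=1/K$. Let $\mathsf E$ be the law of $(q,Y)$, and let $\mathsf E'$ be the law of the bin and the label.

Fix $t\in[0,1]$, and let $s$ be the threshold chosen from its interval. Each function $v$ in (1) satisfies $|v(s)^{1/8}-v(t)^{1/8}|\le\delta$. The test $\mathbf 1\{q>s\}$ is available in $\mathsf E'$. By (6), its excess cost at $t$ is
$$D:=te_0(s)+(1-t)e_1(s)-R_t(\mathsf E)=\mathbb E\big[|q-t|;\,q\in I\big],\qquad I=(\min\{s,t\},\max\{s,t\}].$$

Suppose that $t\le1/2$, and put $x=\min\{e_1(s),\rho_1-e_1(s)\}$. We claim that, for an absolute constant $C_4$,
$$D\le C_4\big(\delta^2x^{3/4}+\delta^8\big).\tag{8}$$
If $t^{1/8}\le2\delta$, then $D\le\max\{s,t\}\le(3\delta)^8$. Otherwise $t/256\le s\le Ct$ and $|s-t|\le C\delta t^{7/8}$. Since $h$ is perfectly calibrated,
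$$\frac t{256}\Pr(q\in I)\le\mathbb E[q;\,q\in I]=|e_1(s)-e_1(t)|\le8\delta\,(x^{1/8}+\delta)^7 .$$
The last step uses whichever of $e_1$ and $\rho_1-e_1$ equals $x$ at $s$. Therefore
$$D\le C\delta t^{-1/8}\big(\delta x^{7/8}+\delta^8\big).$$
Now $x\le e_1(s)\le s\le Ct$ and $\delta t^{-1/8}\le1/2$, which proves (8).

For $t>1/2$, exchange the two labels, replace $q,s,t$ by $1-q,1-s,1-t$, and use $e_0(s)\le1-s$. This gives (8) with $x=\min\{e_0(s),\rho_0-e_0(s)\}$.

Let $\eta=2C_4\delta^2$, which we may assume is at most $1$. Define
$$S_y(e)=\big(e-\eta\min\{e,\rho_y-e\}^{3/4}\big)_+ .$$
This function is continuous, convex and non-negative, with $S_y(0)=0$ and $S_y(\rho_y)=\rho_y$. In particular, it is non-decreasing and absolutely continuous. With $x=\min\{e,\rho_y-e\}$, we have
$$e-S_y(e)=\min\{e,\eta x^{3/4}\}\ge\big(\eta x^{3/4}-\eta^4\big)_+ .$$
The error that appears in (8) has weight at least $1/2$ in $te_0+(1-t)e_1$. So the hypothesis of Lemma A.3 holds with $\gamma=C_4\delta^8+\eta^4\le C\delta^8$.

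The function $S_y$ vanishes only inside $[0,\eta^4]$. Elsewhere, $|\sqrt{S'_y}-1|\le|S'_y-1|\le\eta x^{-1/4}$ almost everywhere. Since $x^{-1/2}$ is integrable, $\kappa\le C\delta^4$. Hence
$$V(\mathsf E)-V(\mathsf E')\le C(\sqrt m\,\delta^2+m\delta^8).$$
We may assume that $\sqrt m\,\delta^2\le1$, and then the first term dominates. ∎

### A.7 Proof of Theorem 4.2

We first analyze the choice of bins. Let $\hat P$ be the empirical law of the first sample. Let $P_B$ and $\hat P_B$ be the laws of the bin index and the label under $P$ and $\hat P$. The bin means of $\hat P_B$ are increasing, so $V(\hat P_B)=\mathrm{OPT}(\hat P_B)$. Apply Lemma A.4 to $(P,\hat P)$, Theorem 4.1 to $\hat P^{\rm iso}$, and Lemma A.4 to $(\hat P_B,P_B)$. This gives, for all tasks at once,
$$\mathrm{OPT}(P)\le\mathrm{OPT}(P_B)+C\sqrt m/B^2+2\psi(d(P,\hat P)).\tag{9}$$

The next lemma bounds the cost of trusting estimated bin values.

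**Lemma A.5.** *Let $P'$ and $Q$ be laws on $[k]\times\{0,1\}$. Let $0\le h_1<\dots<h_k\le1$ satisfy $h_b=Q(Y=1\mid b)$ whenever bin $b$ has positive mass under $Q$. Under $P'$, best responding to these scores has utility at least*
$$V(Q)-C\Big(mH^2(P',Q)+d(P',Q)\sqrt{m\log(2m)}\Big).$$

*Proof.* Write $H=H(P',Q)$ and $\eta=d(P',Q)$. We may assume that $mH^2\le1$. Let $F(Z_1,\dots,Z_m)\in[0,1]$ be the realized utility, where $Z_i$ is the bin and label of candidate $i$. Then $\mathbb E_QF=V(Q)$. Let $g_i(b,y)$ be the mean of $F$ when $Z_i$ is set to $(b,y)$ and the other candidates are drawn from $Q$. Put $g=\sum_ig_i$, which takes values in $[0,m]$.

*Step 1: reduction to a first-order term.* On the support of $Q$, let $s=\sqrt{P'/Q}$. Its mean under $Q$ is $\beta=1-H^2/2$, and $\zeta=s-\beta$ satisfies $\mathbb E_Q\zeta^2\le1-\beta^2\le H^2$. Write
$$\prod_is(Z_i)=1+\sum_i\zeta(Z_i)+\Xi .$$
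Expanding $\prod_i(\beta+\zeta(Z_i))$ into orthogonal terms gives
$$\mathbb E_Q\Xi^2\le(1-\beta^m)^2+(1-\beta^{m-1})^2mH^2+\sum_{j\ge2}\frac{(mH^2)^j}{j!}\le4(mH^2)^2 .$$
Since $F\ge0$ and $x^2\ge2x-1$,
$$\mathbb E_{P'}F\ge\mathbb E_Q\Big[F\prod_is(Z_i)^2\Big]\ge V(Q)+\mathbb E_Q[2\zeta g]-4mH^2 .$$
Moreover, $2\zeta\ge(s^2-1)-(s-1)^2$. The quantity $\mathbb E_Q(s-1)^2$ and the mass of $P'$ outside the support of $Q$ add up to $H^2$. Hence
$$\mathbb E_{P'}F\ge V(Q)+\int g\,d(P'-Q)-5mH^2.\tag{10}$$

*Step 2: $g$ is monotone.* Under $Q$, the scores of the other candidates are their true probabilities. By the definition of a best response, the function
$$b'\mapsto h_b\,g(b',1)+(1-h_b)\,g(b',0)$$
is therefore maximized at $b'=b$. For $b<b'$, it follows that the affine function
$$p\mapsto p\,[g(b',1)-g(b,1)]+(1-p)\,[g(b',0)-g(b,0)]$$
is non-positive at $h_b$ and non-negative at $h_{b'}$. So it is non-positive at $0$ and non-negative at $1$. Thus $g(\cdot,1)$ is non-decreasing and $g(\cdot,0)$ is non-increasing.

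*Step 3: the first-order term is small.* The variables $g_i(Z_i)-\mathbb E_QF$ are mutually orthogonal projections of $F$, so $\sum_i\mathrm{Var}_Q\,g_i\le1/4$. Hence $\tilde g=g-\mathbb E_Qg$ satisfies $\mathbb E_Q\tilde g^2\le m/4$ and $|\tilde g|\le m$.

By Step 2, each of $\{\tilde g>v\}$ and $\{\tilde g<-v\}$ consists of one half-line for each label. Each of these four sets $A$ satisfies $|P'(A)-Q(A)|\le2\eta\sqrt{Q(A)}+\eta^2$. Integrating over $v$ gives
$$\Big|\int g\,d(P'-Q)\Big|\le8\eta\int_0^m\sqrt{Q(|\tilde g|>v)}\,dv+4m\eta^2 .$$
By the Cauchy–Schwarz inequality, the last integral is at most
$$\sqrt m+\Big(\int_0^\infty v\,Q(|\tilde g|>v)\,dv\Big)^{1/2}\Big(\int_{\sqrt m}^m\frac{dv}v\Big)^{1/2}\le C\sqrt{m\log(2m)} .$$
Combine this with (10) and $\eta\le H$. ∎

To prove the theorem, we may assume that $m\le n$. Condition on the first sample, and let $\hat Q$ be the empirical law of the bins and labels in the second sample. Then
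$$\mathbb EH^2(P_B,\hat Q)\le\sum_{z:\,P_B(z)>0}\frac{\mathbb E(\hat Q(z)-P_B(z))^2}{P_B(z)}\le\frac{2B}N .$$
Lemma A.4 gives $\mathrm{OPT}(P_B)\le V(\hat Q^{\rm iso})+\psi(d(P_B,\hat Q))$. Apply Lemma A.5 with $Q=\hat Q^{\rm iso}$, and with $P'$ obtained from $P_B$ by merging the bins on which $\hat h$ is equal. Merging increases neither distance. For all tasks at once, we obtain
$$\mathrm{OPT}(P_B)-U(\hat h)\le\psi(d(P_B,\hat Q))+CmH^2(P_B,\hat Q)+C\,d(P_B,\hat Q)\sqrt{m\log(2m)} .$$
Add (9), take expectations and use (7). ∎

### A.8 Proof of Theorem 4.3

Restricting to finitely many decisions costs at most $1/n$. By (7) and (9), it suffices to find a rule whose loss relative to $\mathrm{OPT}(M)$ is at most
$$\ell=C\Big(\frac{m\sqrt B}n+\sqrt{\frac mn}\log(2n)\Big)$$
for every law $M$ on $[B]\times\{0,1\}$.

The randomized rules form a compact polytope, and the loss is affine in the rule. Suppose that every finitely supported prior on $M$ admits a rule with average loss at most $\ell$. Von Neumann's minimax theorem then gives a rule with loss at most $\ell$ on any given finite set of laws. Compactness gives one rule for all laws. So it suffices to consider one such prior.

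Draw $M$ from the prior, and let $Z_1,Z_2,\dots$ be independent draws from $M$. Define
$$M_t=\mathbb E[M\mid Z_1,\dots,Z_t],\qquad k_t=\mathbb E\,\mathrm{KL}(M\,\|\,M_t).$$
With $\mathrm{Ent}$ denoting Shannon entropy,
$$k_t=\mathrm{Ent}(Z_{t+1}\mid Z_1,\dots,Z_t)-\mathrm{Ent}(Z_1\mid M).$$
By exchangeability, the non-negative sequence $k_t$ is non-increasing.

*Step 1: $k_t\le2B/(t+1)$.* The posterior mean minimizes the expected KL divergence. Compare it with Laplace's estimator $\tilde M(z)=(N_z+1)/(t+2B)$, where $N_z$ counts the occurrences of $z$. For fixed $M$ we have $\mathbb E[1/(N_z+1)]\le1/((t+1)M(z))$. By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(M\,\|\,\tilde M)\le\log\mathbb E\sum_z\frac{M(z)^2}{\tilde M(z)}\le\log\frac{t+2B}{t+1}\le\frac{2B}{t+1}.$$

*Step 2: for some $t$, the pool is nearly independent given $t$ samples.* Let $\Pi_t$ be the conditional law of $(Z_{t+1},\dots,Z_{t+m})$ given $Z_1,\dots,Z_t$. Each of its marginals is $M_t$. The chain rule gives
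$$\mathbb E\,\mathrm{KL}(\Pi_t\,\|\,M_t^{\otimes m})=\sum_{j=0}^{m-1}(k_t-k_{t+j}).$$
Let $T=\lfloor N/2\rfloor$. For each $j$,
$$\sum_{t=T}^{2T-1}(k_t-k_{t+j})=\sum_{l=0}^{j-1}(k_{T+l}-k_{2T+l})\le jk_T .$$
So there is a $t\in[T,2T)$, depending only on the prior, with
$$\mathbb E\,\mathrm{KL}(\Pi_t\,\|\,M_t^{\otimes m})\le\frac{m^2k_T}{2T}\le\frac{m^2B}{T^2}.$$
By Pinsker's inequality, the expected total variation distance is at most $m\sqrt B/T$.

*Step 3: the rule.* Read only the first $t$ labeled samples, and use the policy that is optimal for the experiment $M_t$. Given these samples, the bins and labels of the pool have law $\Pi_t$. By Step 2 and Lemma A.4, the average utility is at least
$$\mathbb EV(M_t)-\frac{m\sqrt B}T\ \ge\ \mathbb E\,\mathrm{OPT}(M)-\mathbb E\,\psi(d(M,M_t))-\frac{m\sqrt B}T .$$

Let $\hat M$ be the empirical law of $Z_1,\dots,Z_t$. By convexity, $d(M_t,\hat M)^2\le\mathbb E[d(M,\hat M)^2\mid Z_1,\dots,Z_t]$. The triangle inequality and (7) then give
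$$\mathbb E\,d(M,M_t)^2\le4\,\mathbb E\,d(M,\hat M)^2\le C\log(2n)/n .$$
As in (7), it follows that $\mathbb E\,\psi(d(M,M_t))\le C\sqrt{m/n}\,\log(2n)$. The average loss is therefore at most $\ell$. ∎

### A.9 Proof of Theorem 5.1

We may assume that $mG\le n$. Let every signal include the group. Compute the label probabilities, the errors and $R_t$ within each group, without normalizing by the group's mass. In the definition of $d$, use the sets $I\times\{z\}\times\{y\}$. Their growth function at $2N$ is still at most $CN$, so (7) is unchanged. The preceding proofs change as follows.

1. In Lemma A.3, construct $\tilde{\mathsf E}$ separately in each group. The squared Hellinger distances add. When one coordinate is replaced, $\Phi$ is convex and $1$-Lipschitz in $q_i$ for each value of the group, and the joint law of group and label is preserved. The lemma thus holds with $\kappa=\sum_z\kappa_z$ and $\gamma=\sum_z\gamma_z$.

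2. Consequently, Lemma A.4 holds with $\sqrt G\,\psi$ in place of $\psi$.

3. In Section A.6, construct the bins and the functions $S_y$ from the conditional law of each group. If the group has mass $p_z>0$, use $e\mapsto p_zS_y(e/p_z)$. This multiplies $\kappa_z$ and $\gamma_z$ by $p_z$. So Theorem 4.1 holds with the same bound.

4. In Lemma A.5, $g$ is monotone in the bin for each group and label. A group absent from the second sample is treated as one bin with an arbitrary score. Each of the four sets in Step 3 is now a disjoint union of $G$ half-lines. By the Cauchy–Schwarz inequality, Step 3 holds with $\sqrt G\,\eta$ in place of $\eta$. The resulting term $4mG\eta^2$ has expectation at most $C(mG/n)\log(2n)\le C\sqrt{mG/n}\,\log(2n)$.

5. In Sections A.7 and A.8, the group, bin and label take at most $2GB$ joint values, in place of $2B$.

These substitutions give the two stated bounds. ∎
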